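# Networked Online Learning with Arbitrary Pairwise Losses: Separators Determine the Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of agents on a graph repeatedly chooses a joint action, and an adversary charges a loss at every node and every edge. Each agent sees only its own losses, and messages travel one hop per round. Known regret guarantees for this problem rely on convexity, on a strong entropic penalty, or on a fixed consensus interaction. We determine the minimax regret per agent without these assumptions, up to logarithmic factors. Over bounded-degree networks whose $n$-vertex subgraphs have separators of size $O(n^\alpha)$, with $0<\alpha<1$, the regret after $T$ rounds is $\tilde\Theta(T^{\theta})$, where $\theta$ is $\alpha$ clipped to the interval $[1/2,2/3]$. In particular, planar networks of any size learn at the centralized rate $\tilde\Theta(\sqrt T)$, while large lattices of dimension three or more have regret $\tilde\Theta(T^{2/3})$, even with two actions per agent. Our algorithm runs exponential weights on a hierarchy of separators that are coupled by total variation penalties. Our lower bound is information-theoretic. It lays out in a lattice a Hadamard transform certified by probabilistically checkable proofs of proximity.

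## 1 Introduction

**Setting.** In channel assignment, traffic signal control and team decision problems, the quality of an agent's action depends on the actions of its neighbors. Some neighbors should agree, others should differ, and these preferences change over time. We ask how well a network that communicates only locally can compete with the best joint action in hindsight. The number of agents $N$ may be far larger than the horizon $T$, so we seek bounds on the regret per agent that do not depend on $N$.

**Prior work.** Raginsky et al. (2011) and Lee et al. (2018) studied teams in which each agent controls one coordinate of a convex global loss. The latter work obtains $O(\sqrt T)$ regret, with constants that depend on $N$ and on the spectral gap. Pan et al. (2026) added coupled constraints. Lin et al. (2022) obtained competitive ratios for strongly convex node costs and convex interaction costs when predictions are available.

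Raginsky and Nedić (2016) introduced the discrete problem with adversarial node and edge losses. They add a relative-entropy penalty to the loss. Under a high-temperature condition, which requires this penalty to be strong compared with the interactions, they show that Glauber dynamics has regret polylogarithmic in $T$ and polynomial in $N$. Their protocol is more restrictive than ours, since one agent moves per round and neighbors see only each other's actions. Gamarnik et al. (2014) use a related correlation decay condition for random offline instances. Without the penalty, correlations can span the whole network. To our knowledge the optimal regret in this case has remained open, even for planar grids.

For centralized non-convex losses, Suggala and Netrapalli (2020) obtain $O(\sqrt T)$ regret with a polynomial dependence on the dimension. Jiang et al. (2022) consider non-convex node losses together with a fixed quadratic consensus term. The trade-off between cluster size and delay appears in van der Hoeven et al. (2022), for convex losses. Hutchcroft et al. (2026) show that a pure coordination game can be played almost efficiently by local rules exactly when few edges need to be cut to split the graph into clusters of bounded diameter. For our problem, cutting a lattice into such clusters and running a delayed learner in each gives regret $O(T^{2/3})$ per agent. The question is whether this loss relative to $\sqrt T$ is necessary.

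**Our contributions.** We show that it is necessary in three dimensions and avoidable in two, and we find the rates in between.

- We propose Hierarchical Exponential Weights with Soft consensus (HEWS). With separators of size $O(n^\alpha)$, its regret per agent is $O(\sqrt T)$ for $\alpha<1/2$ and $\tilde O(T^\alpha)$ for $\alpha\ge1/2$. This gives $\tilde O(\sqrt T)$ on all bounded-degree planar graphs and on bounded-degree graphs that exclude a fixed minor.
- We prove that the minimax regret per agent on the lattice $[L]^d$ with $d\ge3$ is $\tilde\Theta(\min\{\sqrt{LT},T^{2/3}\})$. The lower bound allows unlimited messages, computation and shared randomness.
- We prove matching lower bounds for every separator exponent $\alpha\in(0,1)$.
- The same rates hold for Lipschitz losses on continuous actions. Convex losses admit $O(\sqrt T)$ on every bounded-degree graph, so non-convexity changes the exponent of $T$ when communication is local.

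**Outline:** Section 2 defines the model. Section 3 presents the algorithms and Section 4 the lower bounds. Section 5 concludes, and the appendices contain the proofs.

**Table 1:** Regret per agent on bounded-degree networks. Our rows give the worst case over the class of networks.

| Result | Losses | Networks | Regret per agent |
|---|---|---|---|
| Gradient descent (Zinkevich, 2003) | convex, pairwise | all | $O(\sqrt T)$ |
| Lee et al. (2018) | convex, smooth | connected | $\mathrm{poly}(N)\sqrt T$ |
| Raginsky and Nedić (2016) | pairwise, strong entropic penalty | all | $\mathrm{poly}(N,\log T)$ |
| Ours | arbitrary pairwise | $\alpha<1/2$, e.g. trees | $\Theta(\sqrt T)$ |
| Ours | arbitrary pairwise | $\alpha=1/2$, e.g. planar | $\tilde\Theta(\sqrt T)$ |
| Ours | arbitrary pairwise | $1/2<\alpha<2/3$ | $\tilde\Theta(T^\alpha)$ |
| Ours | arbitrary pairwise | $2/3\le\alpha<1$, e.g. lattices with $d\ge3$ | $\tilde\Theta(T^{2/3})$ |

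## 2 Preliminaries

### 2.1 Network Regret

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph with $N$ vertices and maximum degree at most $\Delta$. Each agent $v$ has action set $[q]$, where $q\ge2$. The agents know $\mathcal G$ and $T\ge2$, and they share a random seed. An oblivious adversary fixes losses
$$F_t(x)=\sum_{v\in\mathcal V}f^v_t(x^v)+\sum_{e=uv\in\mathcal E}f^e_t(x^u,x^v),\qquad t=1,\dots,T,$$
where every term is an arbitrary function with values in $[0,1]$.

In round $t$, agent $v$ plays $x^v_t$. It then observes the functions $f^v_t$ and $f^e_t$ for $e\ni v$, and sends a message to each neighbor. Thus $x^v_t$ may depend on what $u$ observes in round $\tau$ exactly when
$$\tau+\max\{1,\operatorname{dist}(u,v)\}\le t. \tag{1}$$

**Definition 1.** The regret of an algorithm $\mathcal A$ and the minimax regret per agent are
$$\mathrm{Reg}_T(\mathcal A)=\mathbb E\sum_{t=1}^TF_t(x_t)-\min_{x\in[q]^{\mathcal V}}\sum_{t=1}^TF_t(x),\qquad \mathcal R_T(\mathcal G,q)=\inf_{\mathcal A}\sup_{F_1,\dots,F_T}\frac{\mathrm{Reg}_T(\mathcal A)}N .$$

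The adversary can duplicate an action, so $\mathcal R_T$ is nondecreasing in $q$. We therefore prove lower bounds for the action set $\{0,1\}$.

A sum $\Sigma$ of $n$ independent uniform signs satisfies $\mathbb E|\Sigma|\ge(\mathbb E\Sigma^2)^{3/2}/(\mathbb E\Sigma^4)^{1/2}\ge\sqrt{n/3}$. The node losses $(1+\epsilon_t(-1)^{x^v})/2$, with independent signs $\epsilon_t$, therefore give
$$\mathcal R_T(\mathcal G,q)\ge\sqrt{T/12}\quad\text{for every }\mathcal G. \tag{2}$$

### 2.2 Separators and Hierarchies

**Definition 2.** For $\alpha\in(0,1)$ and $c\ge1$, the class $\mathcal S(\alpha,c,\Delta)$ consists of the graphs of maximum degree at most $\Delta$ with the following property. Every $n$-vertex subgraph has a set of at most $cn^\alpha$ vertices whose removal leaves components of size at most $2n/3$.

Trees satisfy this for every $\alpha$. Planar graphs (Lipton and Tarjan, 1979) and graphs that exclude a fixed minor (Alon et al., 1990) satisfy it with $\alpha=1/2$. For $d\ge2$, subgraphs of $\mathbb Z^d$ satisfy it with $\alpha=1-1/d$ (see Appendix D).

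A *hierarchy* is a sequence of partitions $\mathcal P_0,\dots,\mathcal P_h$ of $\mathcal V$, each refining the next, where $\mathcal P_0$ consists of singletons. The parts are called *clusters*, and clusters at different levels are regarded as distinct. We use the following notation.

- $B^+$ is the parent of $B$, and $\mathcal E_{\rm cut}$ is the set of edges between different top-level clusters.
- $\partial B$ is the set of edges with exactly one endpoint in $B$, and $I_B$ is the set of their endpoints in $B$.
- $D_B=\max\{1,\max_{u,v\in B}\operatorname{dist}_{\mathcal G}(u,v)\}$.
- For $B$ above level $0$, $\mathcal E_B$ is the set of edges that join different children of $B$. With $C$ ranging over these children,
$$S_B=\bigcup_CI_C,\qquad w_B=\sum_C|\partial C|=|\partial B|+2|\mathcal E_B|,\qquad \phi^B_t=\sum_{e\in\mathcal E_B}f^e_t .$$
- For $B=\{v\}$ at level $0$, $S_B=\{v\}$, $w_B=1+\deg v$ and $\phi^B_t=f^v_t$.

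In all cases $I_B\subseteq S_B$, $|S_B|\le w_B$, and $\phi^B_t$ is a function on $[q]^{S_B}$. Below the top level we also have $I_B\subseteq S_{B^+}$.

## 3 Proposed Algorithms

### 3.1 HEWS for Small Separators

A large cluster can coordinate many agents, but its information is old. A small cluster has fresh information, but coordinates few agents. HEWS uses all scales at once. Each cluster $B$ keeps its own distribution $p^B$ on $[q]^{S_B}$, and it may disagree with its parent at a price. Writing $p|_I$ for the marginal of $p$ on $I$, define the convex function
$$V_t(p)=\sum_B\langle\phi^B_t,p^B\rangle+\sum_{B\notin\mathcal P_h}|\partial B|\cdot\mathrm{TV}\big(p^B|_{I_B},\,p^{B^+}|_{I_B}\big). \tag{3}$$

Adding a disagreement penalty to the online loss, and treating the distributed method as a first-order method on the sum, is the composite regret technique of Jiang et al. (2022). Their penalty is quadratic in the decisions of neighboring agents. The penalty in (3) relaxes the consistency constraints of a junction tree (Wainwright and Jordan, 2008), and its weights are chosen so that $V_t$ dominates the loss of an actual joint action.

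Given the current point $p_t$, set
$$\sigma^B_t=\tfrac12|\partial B|\operatorname{sign}\big(p^B_t|_{I_B}-p_t^{B^+}|_{I_B}\big),$$
which is a function on $[q]^{I_B}$. At the top level set $\sigma^B_t=0$. A subgradient of $V_t$ at $p_t$ has the blocks
$$g^B_t(z)=\phi^B_t(z)+\sigma^B_t(z|_{I_B})-\sum_{C:\,C^+=B}\sigma^C_t(z|_{I_C}). \tag{4}$$

**Algorithm 1: HEWS, round $t$ at agent $v$**

1. For each cluster $B\ni v$, compute
$$p^B_t(z)\propto\exp\Big(-\eta_B\sum_{\tau\le t-D_B}g^B_\tau(z)\Big),\qquad \eta_B=\sqrt{\frac{\ln q}{w_BD_BT}} .$$
If $w_B=0$, then $S_B$ is empty and there is nothing to compute.
2. For the top-level cluster $B\ni v$, draw $z^B\sim p^B_t$.
3. Descend through the clusters $B\ni v$. Given $z^{B^+}|_{I_B}$, draw $z^B|_{I_B}$ using a maximal coupling of $p_t^{B^+}|_{I_B}$ and $p^B_t|_{I_B}$. Draw the rest of $z^B$ from $p^B_t$ conditioned on $z^B|_{I_B}$.
4. Play $x^v_t=z^{\{v\}}$, the sample at level $0$.
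5. Observe the local losses. Send them, the tables $\sigma^B_t$ for $B\ni v$, and all newly received information to the neighbors.

The draws for $B$ use a part of the shared seed reserved for $(B,t)$, so all members of $B$ obtain the same $z^B$.

**Lemma 1.** For every hierarchy, HEWS obeys (1) and satisfies
$$\mathrm{Reg}_T\le T|\mathcal E_{\rm cut}|+2\sqrt{T\ln q}\,\sum_Bw_B^{3/2}D_B^{1/2}.$$

The proof is in Appendix A. The delay of a cluster is charged according to the size of its separator rather than its volume.

Consider the dyadic cubes of a $d$-dimensional lattice. There are about $N/s^d$ cubes of side $s$, each with $w_B=O(s^{d-1})$ and $D_B=O(s)$. Together they contribute $O(Ns^{(d-2)/2})$ to the sum. In the plane every scale costs the same, so we can afford clusters large enough to make $T|\mathcal E_{\rm cut}|$ negligible. The next theorem extends this calculation to all graphs with small separators.

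**Theorem 1.** Let $\mathcal G\in\mathcal S(\alpha,c,\Delta)$. There is a hierarchy for which HEWS guarantees
$$\frac{\mathrm{Reg}_T}N\le K\sqrt{\ln q}\cdot\begin{cases}\sqrt T,&\alpha<1/2,\\ \sqrt T\,(\ln T)^{3/2},&\alpha=1/2,\\ T^\alpha\sqrt{\ln T},&\alpha>1/2,\end{cases}$$
where $K$ depends only on $\alpha$, $c$ and $\Delta$.

**Remark 1.** The tables in Theorem 1 have $q^{O(T^\alpha)}$ entries. Their size is independent of $N$, but it is not polynomial in $T$. Our results concern the information available to the agents rather than their running time.

### 3.2 A Single Scale for Large Separators

For $\alpha>2/3$ a single partition gives a better bound. Each cluster ignores its boundary edges and runs a delayed entropic learner on its node and edge marginals, in the manner of Koolen et al. (2010). This combination of standard tools gives the following result.

**Theorem 2.** Every $\mathcal G\in\mathcal S(\alpha,c,\Delta)$ satisfies $\mathcal R_T(\mathcal G,q)\le KT^{2/3}\sqrt{\ln T\ln q}$, with $K=K(\alpha,c,\Delta)$. Moreover, with $\ell=\min\{L,T^{1/3}\}$,
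$$\mathcal R_T([L]^d,q)=O_d\big(\sqrt{\ell T\ln q}\big).$$

Theorems 1 and 2 are proved in Appendix B.

## 4 Lower Bounds for Large Separators

The usual lower bound for delayed feedback repeats a random loss for the length of the delay (Weinberger and Ordentlich, 2002). This is not enough in our model. The agents that observe the loss can react after one round, and they pay only along the boundary of the region that reacts. HEWS exploits exactly this.

We construct losses for which reacting is never profitable. A cube of side $r$ stores $r^2$ signs, whose values are fixed by distant agents. A Hadamard transform spreads these signs over the cube, so that each of them can be worth about $r^2$ per round even though the volume is only $r^3$. Proofs of proximity at every scale ensure that falsifying the transform costs at least as much as it gains.

For integers $\kappa$ and $r$, let $\Gamma$ be the grid $[\kappa r]\times[\kappa r]\times[4r]$. Let $\Gamma^{(m)}$ be obtained from $\Gamma$ by replacing every edge with a path of $m$ edges. We write $\mathrm{poly}(h)$ for a fixed polynomial with absolute coefficients, which may change between occurrences.

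**Proposition 1.** There is an integer $\kappa=\kappa_h=\mathrm{poly}(h)$, with $\kappa\ge7$, for which the following holds. For all $h,m\ge1$, $r=2^h$ and $T\ge mr^3$,
$$\mathcal R_T(\Gamma^{(m)},2)\ge\frac{\sqrt{rT/m}}{\mathrm{poly}(h)} .$$

The proof is in Appendix C. The case $m=1$ applies to lattices. Larger values of $m$ reduce the separator exponent and give the intermediate rates.

**Theorem 3.** There is an absolute constant $c_0$ such that the following hold.

(a) For $d\ge3$, $L\ge2$ and $\ell=\min\{L,T^{1/3}\}$,
$$\mathcal R_T([L]^d,2)\ge\frac{\sqrt{\ell T}}{c_0\log_2^{c_0}(2\ell)}.$$

(b) For every $\alpha\in[1/2,2/3]$ and every $T$, some $\mathcal G\in\mathcal S(\alpha,c_0,6)$ has
$$\mathcal R_T(\mathcal G,2)\ge\frac{T^\alpha}{c_0\log_2^{c_0}T}.$$

The proof is in Appendix D. The classes $\mathcal S(\alpha,c,\Delta)$ grow with each parameter, so Theorems 1–3 and (2) give our main result.

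**Corollary 1.** Fix $\alpha\in(0,1)$, $c\ge c_0$, $\Delta\ge6$ and $q\ge2$. Then
$$\sup_{\mathcal G\in\mathcal S(\alpha,c,\Delta)}\mathcal R_T(\mathcal G,q)=\tilde\Theta\big(T^{\min\{\max\{\alpha,1/2\},\,2/3\}}\big).$$
For fixed $d$, $\sup_L\mathcal R_T([L]^d,q)$ is $\Theta(\sqrt T)$ if $d=1$, $\tilde\Theta(\sqrt T)$ if $d=2$, and $\tilde\Theta(T^{2/3})$ if $d\ge3$.

In every fixed dimension, splitting a large lattice into clusters of diameter $s$ requires cutting a $\Theta(1/s)$ fraction of the edges. The trade-off between diameter and cut size therefore does not determine the regret. The result also extends to continuous actions.

**Corollary 2.** The rates in Corollary 1 hold, up to logarithmic factors, when actions lie in $[0,1]$ and every loss term is $[0,1]$-valued and $1$-Lipschitz in each argument. The lower bounds hold even for quadratic losses.

**Remark 2.** If the terms in Corollary 2 are also convex, projected online gradient descent on $[0,1]^{\mathcal V}$ can be run by exchanging actions between neighbors. Its regret per agent is $O((1+\Delta)\sqrt T)$ on every graph (Zinkevich, 2003). The exponent $2/3$ thus arises only from the combination of non-convexity and local communication.

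## 5 Conclusions

For adversarial pairwise losses under one-hop communication, the worst-case regret exponent over a separator class equals the separator exponent clipped to $[1/2,2/3]$. Planar networks match a centralized learner up to logarithmic factors, without convexity or correlation decay. Three-dimensional networks cannot. The exact logarithmic factors, the effect of short messages, and bandit feedback remain open.

## Appendix A. Analysis for HEWS

We first record a standard bound for the regularized leader with delay.

**Lemma 2.** Let $\mathcal K$ be a nonempty compact convex subset of a product of probability simplices over finite sets $\Omega_a$, with $\sum_a\ln|\Omega_a|\le H$. Suppose that $\sum_a\|g_{t,a}\|_\infty^2\le G^2$ for all $t$. Let $\psi(p)=\sum_a\sum_{\omega}p_a(\omega)\ln p_a(\omega)$. For an integer $D\ge1$, set
$$p_t=\arg\min_{p\in\mathcal K}\ \eta\sum_{\tau\le t-D}\langle g_\tau,p\rangle+\psi(p),\qquad\eta=\sqrt{\frac{H}{DG^2T}}.$$
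Then $\sum_t\langle g_t,p_t-p\rangle\le2G\sqrt{HDT}$ for all $p\in\mathcal K$.

*Proof.* The function $\psi$ takes values in $[-H,0]$. By Pinsker's inequality it is $1$-strongly convex for the norm $\|p\|=(\sum_a\|p_a\|_1^2)^{1/2}$, and each $g_t$ has dual norm at most $G$.

Let $\tilde p_t$ be the minimizer when the sum runs over $\tau\le t$. The be-the-leader inequality gives $\sum_t\langle g_t,\tilde p_t-p\rangle\le H/\eta$. The two sums differ in at most $D$ terms, so strong convexity gives $\|p_t-\tilde p_t\|\le\eta DG$. The total is at most $H/\eta+\eta DG^2T$. ∎

The lemma holds for every sequence, so $g_t$ may depend on $p_t$.

### A.1 Proof for Lemma 1

*Locality.* We show by induction on $t$ that every member of $B$ knows $p^B_t$ at the start of round $t$. Consider $\tau\le t-D_B$. Each term of $\phi^B_\tau$ is observed in round $\tau$ by a member of $B$. By induction, in round $\tau$ the members of $B$ know $\sigma^B_\tau$, and the members of each child $C$ know $\sigma^C_\tau$. Hence all terms of (4) reach every member of $B$ by the start of round $\tau+D_B\le t$.

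*Rounding.* By induction from the top level, $z^B$ has law $p^B_t$. The maximal coupling gives
$$\Pr\big[z^C|_{I_C}\ne z^{C^+}|_{I_C}\big]=\delta_C:=\mathrm{TV}\big(p_t^C|_{I_C},p_t^{C^+}|_{I_C}\big).$$
Let $e=uv\in\mathcal E_B$. The clusters $C$ with $e\in\partial C$ are exactly the clusters strictly below $B$ that contain $u$ or $v$. If each of them agrees with its parent on $I_C$, then $(x^u_t,x^v_t)$ equals the restriction of $z^B$ to $\{u,v\}$. Therefore
$$\mathbb Ef^e_t(x^u_t,x^v_t)\le\langle f^e_t,p^B_t\rangle+\sum_{C:\,e\in\partial C}\delta_C .$$
Every edge lies either in $\mathcal E_{\rm cut}$ or in exactly one $\mathcal E_B$. Summing over edges and nodes gives
$$\mathbb EF_t(x_t)\le V_t(p_t)+|\mathcal E_{\rm cut}|. \tag{5}$$

*Regret.* Fix a joint action $x$, and let $p^B_*$ be the point mass at $x|_{S_B}$. All penalties vanish at $p_*$, and losses are nonnegative, so $V_t(p_*)\le F_t(x)$. By (5) and convexity,
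$$\sum_t\big(\mathbb EF_t(x_t)-F_t(x)\big)\le T|\mathcal E_{\rm cut}|+\sum_B\sum_t\langle g^B_t,p^B_t-p^B_*\rangle .$$
Above level $0$, (4) gives $\|g^B_t\|_\infty\le|\mathcal E_B|+\frac12|\partial B|+\frac12w_B=w_B$. At level $0$ it gives $\|g^B_t\|_\infty\le1+\frac12\deg v\le w_B$. Apply Lemma 2 to each cluster, with a single simplex, $G=w_B$, $H=w_B\ln q$ and $D=D_B$. ∎

## Appendix B. Proof of Theorems 1 and 2

Implied constants in this appendix depend only on $\alpha$, $c$ and $\Delta$.

**Lemma 3.** Give the vertices of an $n$-vertex subgraph of $\mathcal G\in\mathcal S(\alpha,c,\Delta)$ nonnegative weights with total $W$. Its vertices can be partitioned into $U_1,U_2,Z$ so that no edge of the subgraph joins $U_1$ to $U_2$, each $U_i$ has weight at most $2W/3$, and $|Z|\le c_1n^\alpha$. Here $c_1=c/(1-(2/3)^\alpha)$.

*Proof.* While some component has weight above $W/2$, remove a separator of that component and add it to $Z$. There is at most one such component at a time, and its size shrinks by a factor of at most $2/3$ in each step. This gives the bound on $|Z|$.

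Now add the remaining components to $U_1$ in order of decreasing weight, until $U_1$ has weight at least $W/3$ or none is left. Put the others in $U_2$. Both sets have weight at most $2W/3$. ∎

The next lemma combines ball growing (Awerbuch, 1985) with boundary balancing (Frederickson, 1987).

**Lemma 4.** Let $\mathcal G\in\mathcal S(\alpha,c,\Delta)$ and $\gamma=\alpha/(1-\alpha)$. There are nested partitions $\mathcal P_0,\mathcal P_1,\dots$, with $\mathcal P_0$ the singletons, such that for all $i\ge1$ and $B\in\mathcal P_i$,
$$\sum_{C\in\mathcal P_i}|\partial C|=O(N2^{-i}),\qquad D_B=O(i2^i),\qquad w_B=O(2^{i\gamma}).$$

*Proof.* Put $\mu_s(B)=|B|/s+|\partial B|$. Choose a constant $\Lambda\ge1$ with $(\Delta+1)c_12^\gamma\Lambda^\alpha\le\Lambda/24$. We build the partitions from the top down, maintaining
$$\mu_s(B)\le\Lambda s^\gamma\qquad\text{for }B\in\mathcal P_i,\ s=2^i,\ i\ge1. \tag{6}$$
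For $i\ge1$ with $2^i\ge N$, let $\mathcal P_i$ consist of the connected components. These satisfy (6) and the first two claims.

For smaller $i\ge1$, put $s=2^i$ and split each $P\in\mathcal P_{i+1}$ in two steps. By (6), $|P|\le\Lambda(2s)^{1+\gamma}$.

*Step 1.* In the subgraph induced by the unassigned vertices of $P$, grow a ball around any vertex. Stop at the first radius where one more layer would multiply its size by at most $1+1/s$. Make this ball a piece, and repeat.

Each radius is at most $\ln|P|/\ln(1+1/s)\le2s\ln|P|=O(is)$. At most $\Delta|P|/s$ edges are cut in total. The sum $M$ of $\mu_s$ over the pieces therefore satisfies
$$M\le|\partial P|+(2\Delta+1)|P|/s .$$

*Step 2.* While some piece $B$ violates (6), give each $v\in B$ the weight $1/s+|\{e\in\partial B:v\in e\}|$. These weights are at most $\Delta+1$ and sum to $\mu_s(B)$. Apply Lemma 3 to the subgraph induced by $B$, and replace $B$ with $U_1\cup Z$ and $U_2$.

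Since $\alpha(1+\gamma)=\gamma$, we have
$$(\Delta+1)|Z|\le(\Delta+1)c_1\Lambda^\alpha(2s)^\gamma\le\Lambda s^\gamma/24 .$$
Both new pieces have weight at least $\mu_s(B)/3-\Lambda s^\gamma/24\ge\Lambda s^\gamma/4$, and $\mu_s$ of a new piece is at least its weight. In particular both are nonempty, so the process terminates. Each split raises the sum of $\mu_s$ by at most $2\Delta|Z|\le\Lambda s^\gamma/12$.

Suppose that there are $k$ splits, and let $M'$ be the final sum of $\mu_s$. At least $k$ final pieces were produced by a split, so $M'\ge k\Lambda s^\gamma/4$. Hence $M'\le M+k\Lambda s^\gamma/12\le M+M'/3$. Taking the final pieces as the children of $P$, we obtain
$$w_P\le M'\le\tfrac32\big(|\partial P|+(2\Delta+1)|P|/s\big). \tag{7}$$

Every child lies in a ball from Step 1, which proves the diameter bound. Inequalities (6) and (7) bound $w_P$. The remaining cases are clusters whose only child is a whole component, for which $w_B=0$, and clusters at level $1$, for which $w_B\le\Delta|B|=O(1)$ by (6).

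Finally, let $b_i=2^i\sum_{C\in\mathcal P_i}|\partial C|$. Summing (7) over $P$ gives $b_i\le\frac34b_{i+1}+\frac32(2\Delta+1)N$. Since $b_i=0$ for large $i$, it follows that $b_i\le6(2\Delta+1)N$. ∎

### B.1 Proof for Theorem 1

Use the partitions of Lemma 4 up to level $h=\lceil(1-\alpha)\log_2T\rceil$. Then $T|\mathcal E_{\rm cut}|=O(NT^\alpha)$.

Level $0$ contributes $O(N)$ to the sum in Lemma 1. For $i\ge1$ we have $\sum_{B\in\mathcal P_i}w_B=\sum_{C\in\mathcal P_{i-1}}|\partial C|=O(N2^{-i})$, and $\sqrt{w_BD_B}=O(\sqrt i\,2^{i(\gamma+1)/2})$. Lemma 1 therefore gives
$$\frac{\mathrm{Reg}_T}N=O\Big(T^\alpha+\sqrt{T\ln q}\,\Big(1+\sum_{i=1}^h\sqrt i\,2^{i(\gamma-1)/2}\Big)\Big).$$
If $\alpha<1/2$, then $\gamma<1$ and the sum is bounded. If $\alpha=1/2$, the sum is at most $h^{3/2}$. If $\alpha>1/2$, it is $O(\sqrt h\,2^{h(\gamma-1)/2})=O(T^{\alpha-1/2}\sqrt{\ln T})$, because $(1-\alpha)(\gamma-1)=2\alpha-1$. ∎

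### B.2 Proof for Theorem 2

Take a partition with $D_B\le D$ for all clusters. Let $m_B$ be the number of nodes and edges inside $B$. Let $\mathcal K_B$ be the set of all vectors of node and edge marginals of distributions on $[q]^B$. The expected loss inside $B$ is a linear function on $\mathcal K_B$.

The members of $B$ run the method of Lemma 2 on $\mathcal K_B$, with delay $D$, $G^2=m_B$ and $H=2m_B\ln q$. They use the shared seed to draw a joint action with the prescribed marginals. This obeys (1) and gives
$$\mathrm{Reg}_T\le T|\mathcal E_{\rm cut}|+2(N+|\mathcal E|)\sqrt{2DT\ln q}.$$

For the first claim, use $\mathcal P_i$ from Lemma 4 with $i=\lceil\frac13\log_2T\rceil$. For the lattice, use a single cluster if $L\le T^{1/3}$. Otherwise cut it into boxes of side $\lceil T^{1/3}\rceil$, truncated at the boundary, which removes at most $dN/T^{1/3}$ edges. In both cases $D=O(d\ell)$. ∎

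## Appendix C. Proof of Proposition 1

Implied constants in this appendix are absolute, and $d_H$ denotes Hamming distance. We use three known facts.

**(F1) Short proofs of proximity** (Dinur, 2007, building on Ben-Sasson and Sudan, 2008; see also Goldreich and Meir, 2007). There is a constant $\delta>0$ with the following property. Let $\Phi$ be a satisfiable Boolean circuit of size $n$, counting its input variables $X$. There is a list of $n\,\mathrm{polylog}\,n$ constraints, each on $O(1)$ variables taken from $X$ and a set of auxiliary Boolean variables, such that:

- every $x\in\Phi^{-1}(1)$ has an extension that satisfies all constraints;
- every extension of any $x$ violates at least a fraction $\delta\,d_H(x,\Phi^{-1}(1))/|X|$ of the constraints.

This is Dinur's assignment tester of quasilinear size, with its constant alphabet written in binary.

**(F2) Codes** (Spielman, 1996). For every $n$ there is an encoding of $n$ bits into $O(n)$ bits, computed by a circuit of size $O(n)$, with minimum distance $\Omega(n)$. By repeating the codeword and prepending the message, we may assume that the distance is at least $n$ and that the message is a prefix of its codeword.

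**(F3) Expanders** (see, e.g., Dinur, 2007). For every $n$ there is a multigraph on $n$ vertices, of degree $O(1)$, in which every set of $k\le n/2$ vertices has at least $k$ outgoing edges.

### C.1 Quadratic Penalties for Circuits

Call a multilinear polynomial of degree at most two *sparse* if each variable occurs in $O(1)$ monomials and each nonconstant monomial has a coefficient of size $O(1)$.

**Lemma 5.** For $\Phi$ as in (F1), there is a sparse polynomial $Q$ in $X$ and $n\,\mathrm{polylog}\,n$ auxiliary Boolean variables with two properties. Every assignment satisfies $Q\ge d_H(x,\Phi^{-1}(1))$. Every $x\in\Phi^{-1}(1)$ has an extension with $Q=0$.

*Proof.* Repeat the list in (F1) until it has at least $|X|/\delta$ members. Every extension of $x$ now violates at least $d_H(x,\Phi^{-1}(1))$ constraints.

Next apply the degree reduction of Papadimitriou and Yannakakis (1991). Replace each occurrence of a variable by a fresh copy. The variable and its copies form a *cloud*, on which we impose equality constraints along the edges of an expander from (F3). Every variable now occurs in $O(1)$ constraints, and satisfying assignments extend by copying.

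Given any assignment, let $(\hat x,\hat y)$ be the majority values of the clouds. Let $k_1=d_H(x,\hat x)$, and let $k_2$ be the number of copies that differ from their majority. By (F3), at least $k_1+k_2$ equalities are violated. At least $d_H(\hat x,\Phi^{-1}(1))-k_2$ of the other constraints are violated. The total is at least $k_1+d_H(\hat x,\Phi^{-1}(1))\ge d_H(x,\Phi^{-1}(1))$.

Finally, consider one constraint, which reads a tuple $y$ of $O(1)$ bits. Introduce a new bit $b_\omega$ for each satisfying tuple $\omega$, and form
$$1+\sum_\omega b_\omega\big(d_H(y,\omega)-1\big).$$
This polynomial is quadratic, because $d_H(y,\omega)$ is affine in $y$. It is at least $1$ when $y$ violates the constraint. Otherwise its minimum over the new bits is $0$. Let $Q$ be the sum of these polynomials over all constraints, including the equalities. ∎

### C.2 A Certified Hadamard Transform

Let $r=2^h$, and let $A$ be the smallest power of two with $A\ge4\sqrt h$. A *level-$i$ cube* is a dyadic subcube of $[r]^3$ of side $2^i$. The *root* is the level-$h$ cube. Label the eight children $C$ of each cube with $\rho(C)\in[4]$, using each label twice. Let $\mathsf H$ be a $4\times4$ matrix of signs with $\mathsf H^\top\mathsf H=4I$.

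A *level-$i$ vector* is indexed by $[4]^i$ and has integer entries in $[-A2^{h-i},A2^{h-i})$. Vectors on a level-$i$ cube $B$ and on its children are *consistent* if
$$a^C_{j'}=\sum_{k=1}^4\mathsf H_{\rho(C),k}\,a^B_{(j',k)}\qquad\text{for all children }C\text{ and all }j'\in[4]^{i-1}. \tag{8}$$
By orthogonality, consistency implies
$$\sum_C\mathsf H_{\rho(C),k}\,a^C_{j'}=8a^B_{(j',k)}. \tag{9}$$

Write entries in two's complement, so that level-$i$ vectors correspond bijectively to bit strings of a fixed length $O(h4^i)$. For $i\ge1$, encode these strings by (F2). For $i=0$, use the string itself. In both cases distinct codewords are at distance at least $4^i$.

Give each cube $B$ a string $X_B$ of Boolean variables, of the codeword length for its level. Let $\hat a^B$ be the vector whose codeword is nearest to $X_B$, with a fixed rule for ties. We write $\hat a$ for the decoded vector of the root.

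For each cube $B$ of level $i\ge1$, let $\Phi_B$ check that $X_B$ and the eight strings $X_C$ are codewords of consistent vectors. The circuit reads the prefixes, re-encodes them, and verifies (8) by integer addition. It has size $O(h4^i)$ and accepts the encodings of the zero vectors. Let $Q_B$ be its polynomial from Lemma 5, with its own $4^i\mathrm{poly}(h)$ auxiliary variables.

For $j=(j_1,\dots,j_h)\in[4]^h$, define signs recursively. Put $\chi_j(\text{root})=1$, and put $\chi_j(C)=\chi_j(B)\mathsf H_{\rho(C),j_i}$ for each child $C$ of a level-$i$ cube $B$. For $\epsilon\in\{-1,1\}$ set
$$\Psi_{j,i}=\frac{8^i}{Ar}\sum_{B\text{ of level }i}\chi_j(B)\,\hat a^B_{(j_1,\dots,j_i)},\qquad P_{j,\epsilon}=24\sum_BQ_B-\epsilon\,\Psi_{j,0}.$$
The function $\Psi_{j,0}$ is a linear form in the level-$0$ bits, with coefficients in $[-1,1]$ and no constant term. Each variable belongs to at most two of the $Q_B$. Hence $P_{j,\epsilon}$ is sparse.

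**Lemma 6.**

(a) Every assignment satisfies $P_{j,\epsilon}\ge-\epsilon r^2\hat a_j/A$.

(b) Call $a\in\{-1,0,1\}^{[4]^h}$ *good* if a single assignment gives $P_{j,\epsilon}=-\epsilon r^2a_j/A$ for all $j$ and $\epsilon$. The zero vector is good, and so are at least half of the vectors in $\{-1,1\}^{[4]^h}$.

*Proof.* (a) We have $\Psi_{j,h}=r^2\hat a_j/A$ and
$$\Psi_{j,i}-\Psi_{j,i-1}=\frac{8^{i-1}}{Ar}\sum_{B\text{ of level }i}\chi_j(B)\Big(8\hat a^B_{(j_1,\dots,j_i)}-\sum_C\mathsf H_{\rho(C),j_i}\hat a^C_{(j_1,\dots,j_{i-1})}\Big).$$
If the decoded vectors of $B$ and its children are consistent, the term of $B$ vanishes by (9). Otherwise, the ranges of the entries bound its absolute value by
$$\frac{8^{i-1}}{A2^h}\big(8A2^{h-i}+8A2^{h-i+1}\big)=3\cdot4^i .$$
In this second case, every input accepted by $\Phi_B$ encodes a vector other than the decoded one in at least one of its nine strings. The decoded codeword is a nearest one, so by the triangle inequality this other codeword is at distance at least $4^{i-1}/2$ from the actual string. Lemma 5 then gives $Q_B\ge4^i/8$.

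In both cases the term of $B$ has absolute value at most $24Q_B$. Summing over the levels gives $|\Psi_{j,h}-\Psi_{j,0}|\le24\sum_BQ_B$, which implies (a).

(b) Place $a$ at the root and propagate it by (8). If all entries stay in range, encode the resulting vectors and choose the auxiliary variables so that every $Q_B$ vanishes. Then $\Psi_{j,0}=\Psi_{j,h}=r^2a_j/A$, so $a$ is good. This applies to $a=0$.

For uniformly random signs $a$, each level-$i$ entry is a signed sum of $4^{h-i}$ distinct coordinates of $a$. By Hoeffding's inequality it leaves its range with probability at most $2e^{-A^2/2}\le2e^{-8h}$. There are $\sum_i8^{h-i}4^i\le2\cdot8^h$ entries in all, and $4\cdot8^he^{-8h}<1/2$. ∎

### C.3 Embedding in the Grid

The quadratic monomials of $P_{j,\epsilon}$ do not depend on $(j,\epsilon)$. We lay them out using three-dimensional routing (cf. Leighton and Rosenberg, 1986) and crossbar embeddings of cliques (cf. Choi, 2011). Related layouts are used to build geometrically local codes (Portnoy, 2023).

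**Lemma 7.** For some $\kappa=\mathrm{poly}(h)$ and every $m\ge1$, there are disjoint connected vertex sets $W_u$ in $\Gamma^{(m)}$, one for each variable $u$, and representatives $\pi(u)\in W_u$, such that:

(a) if $uu'$ is a monomial, then an edge joins $W_u$ and $W_{u'}$;

(b) if $u$ is a bit of the root string and $u'$ is a level-$0$ bit, then $\operatorname{dist}(\pi(u),\pi(u'))\ge mr$.

*Proof.* *Territories.* We first give each variable a connected set of cells in the coarse grid $[r]^2\times[2r]$, called its territory.

For each level-$i$ cube $B$, spread the bits of $X_B$ and the auxiliary variables of $Q_B$ (if $i\ge1$) evenly over the $4^i$ horizontal positions of $B$. Let $(\xi_1(u),\xi_2(u))$ be the position of $u$. Each horizontal position of $B$ then carries at most $\kappa_1=\mathrm{poly}(h)$ variables of $Q_B$, including the bits of its children's strings.

Fix a cube $B$ of level $i\ge1$. Give every variable of $Q_B$ the vertical segment through $B$ at its position. Form a bipartite multigraph with $2^i$ vertices on each side. For each monomial $uu'$ of $Q_B$, ordered arbitrarily, it has an edge from $\xi_2(u)$ to $\xi_1(u')$. Its maximum degree is $O(2^i\kappa_1)$. By König's edge-coloring theorem, its edges split into $2^i$ classes, each of maximum degree $O(\kappa_1)$. Assign the classes to the $2^i$ heights of $B$.

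For a monomial $uu'$ assigned to height $z$, give $u$ the segment $\{(\cdot,\xi_2(u),z)\}\cap B$, and give $u'$ the segment $\{(\xi_1(u'),\cdot,z)\}\cap B$. These two segments intersect, and each meets the vertical segment of its own variable. Finally, extend the vertical segments of the root bits to height $2r$.

The vertical segments of a variable are nested, so every territory is connected. Each cube places any one of its cells in $O(\kappa_1)$ territories. Hence every cell lies in at most $\kappa_2=O(h\kappa_1)$ territories.

*Slots.* Put $\kappa=7\kappa_2$ and replace every cell by a $\kappa\times\kappa\times2$ block. The result is $\Gamma$. In each block, slot $k\in[\kappa]$ is the set $\{(\cdot,k,1)\}\cup\{(k,\cdot,2)\}$. The slots are disjoint and connected. Slots $k$ and $k'$ of one block are joined by the edge from $(k',k,1)$ to $(k',k,2)$. Slot $k$ is also adjacent to slot $k$ of every neighboring block.

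Divide $[\kappa]$ into seven groups of size $\kappa_2$, and color the edges of the coarse grid properly with six colors. In each block, give a slot from group $7$ to each variable whose territory contains that cell. For each coarse edge of color $g$, consider the variables whose territories contain both of its ends. Give each of them a different index from group $g$, together with the slot of that index in both blocks.

Let $W_u$ be the union of the slots of $u$. These sets are disjoint and connected. Intersecting territories give adjacent sets, which proves (a). Choose the representatives of root bits in blocks of height $2r$, and all other representatives in blocks of height at most $r$. The distances in (b) are then at least $2r-1\ge r$. This proves the lemma for $m=1$.

For $m>1$, add the interior of each subdivided edge to a set $W_u$ that contains one of its endpoints, if there is such a set. Connectivity and adjacency are preserved, and distances between representatives are multiplied by $m$. ∎

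### C.4 Proof for Proposition 1

*The losses.* By sparsity there is an absolute constant $\lambda>0$ with the following property. For each variable, the monomials of $\lambda P_{j,\epsilon}$ that contain it have absolute coefficients summing to at most $1/2$. Define a loss $F_{j,\epsilon}$ on binary joint actions $y$ of $\Gamma^{(m)}$ as follows.

- Every edge $vv'$ inside a set $W_u$ has loss $\mathbf 1[y^v\ne y^{v'}]$.
- For each monomial $\beta uu'$ of $\lambda P_{j,\epsilon}$, one fixed edge $vv'$ between $W_u$ and $W_{u'}$ has loss $\frac12+\beta y^vy^{v'}$.
- Each representative $\pi(u)$ has node loss $\frac12+\beta y^{\pi(u)}$, where $\beta$ is the coefficient of the monomial $u$ in $\lambda P_{j,\epsilon}$, possibly zero.
- All other terms are zero.

All terms lie in $[0,1]$. Only the node losses at representatives of level-$0$ bits depend on $(j,\epsilon)$.

Let $x(y)$ assign to each variable the action of its representative. If $y$ is not constant on $W_u$, the edges inside $W_u$ cost at least $1$. Meanwhile the edge terms for the monomials containing $u$ differ from their values under $x(y)$ by at most $1/2$ in total. Hence
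$$F_{j,\epsilon}(y)\ge c_*+\lambda P_{j,\epsilon}(x(y)), \tag{10}$$
with equality when $y$ is constant on every $W_u$. The constant $c_*$ does not depend on $(j,\epsilon)$.

*The adversary.* Let $n$ be the largest odd integer with $nmr^3\le T$, so that $n\ge T/(3mr^3)$. The adversary plays $nr^2$ phases of $mr$ rounds each, indexed by $(j,k)\in[4]^h\times[n]$ in a fixed order. Throughout phase $(j,k)$ the loss is $F_{j,\epsilon_{j,k}}$, where the $\epsilon_{j,k}$ are independent uniform signs. Any remaining rounds have zero loss.

*The algorithm's loss.* By (1) and Lemma 7(b), the sign $\epsilon_{j,k}$ cannot affect the representatives of the root bits during its own phase. The vector $\hat a$ is a function of their actions alone. It is therefore independent of $\epsilon_{j,k}$ in every round of that phase. By (10) and Lemma 6(a), the expected loss of any algorithm in such a round is at least
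$$c_*-\frac{\lambda r^2}A\,\mathbb E[\epsilon_{j,k}\hat a_j]=c_* .$$

*The comparator's loss.* Let $\Sigma_j=\sum_k\epsilon_{j,k}$ and $a_j=\operatorname{sign}\Sigma_j$. Since $n$ is odd, the vector $a$ is uniform on $\{-1,1\}^{[4]^h}$ and independent of $(|\Sigma_j|)_j$.

If $a$ is good, take its assignment from Lemma 6(b). Otherwise take the assignment of the zero vector. Copy the value of each variable $u$ to all of $W_u$. By the equality case of (10), this joint action has total loss
$$nmr^3c_*-\mathbf 1[a\text{ is good}]\cdot\frac{\lambda mr^3}A\sum_j|\Sigma_j| .$$
The expected regret is therefore at least
$$\frac12\cdot\frac{\lambda mr^3}A\cdot r^2\sqrt{\frac n3}\ \ge\ \frac{\lambda mr^3}{6A}\sqrt{\frac{rT}m}.$$
Some fixed choice of signs achieves at least this value. The graph $\Gamma^{(m)}$ has at most $12m\kappa^2r^3$ vertices, so
$$\mathcal R_T(\Gamma^{(m)},2)\ge\frac{\lambda}{72A\kappa^2}\sqrt{\frac{rT}m}.\qquad∎$$

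## Appendix D. Proof of Theorem 3 and Corollary 2

### D.1 Proof for Theorem 3(a)

Let $h\ge1$ be the largest integer with $\kappa_h2^h\le\ell$. If there is none, then $\ell=O(1)$ and (2) suffices. Otherwise $r=2^h$ satisfies $r^3\le T$ and $r\ge\ell/(2\kappa_{h+1})$, and every side of $\Gamma$ is at most $L$.

Partition $[L]^d$ into three-dimensional slices, and pack each slice with disjoint translates of $\Gamma$. The translates cover at least $1/8$ of the vertices. Run the adversary of Appendix C.4 with $m=1$ on every translate, using independent signs, and set all other losses to zero.

Distances within a translate equal distances in the lattice, so the independence argument applies to each translate. The comparator can be chosen separately on each translate, so the regret bounds add. The regret per agent is at least $\sqrt{rT}/\mathrm{poly}(h)\ge\sqrt{\ell T}/\mathrm{poly}(h)$, and $h\le\log_2\ell$. ∎

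### D.2 Proof for Theorem 3(b)

*Separators in lattices.* Consider $n$ points of $\mathbb Z^d$, and let $k=\lfloor n^{1/d}/4\rfloor$. If $k=0$, remove all the points. Otherwise, in each coordinate, consider the $k$ hyperplanes on either side of a median value. On each side remove one that contains at most $n/k$ points. Every remaining component lies strictly on one side of a median or inside a box of side at most $n^{1/d}/2$. It therefore has at most $n/2$ points. In total $O_d(n^{1-1/d})$ points were removed.

*Separators in $\Gamma^{(m)}$.* Let $\nu=\frac2{3\alpha}-1\in[0,\frac13]$ and $m=\lceil(4\kappa^2r^3)^\nu\rceil$. We claim that $\Gamma^{(m)}\in\mathcal S(\alpha,c_0,6)$ for an absolute constant $c_0$. It suffices to separate a connected induced subgraph $\mathcal H$ with $n$ vertices.

If $\mathcal H$ contains no vertex of $\Gamma$, it is a path and one vertex suffices. Otherwise let $\mathcal H_0$ be the graph on its $n_0$ vertices from $\Gamma$, in which two vertices are adjacent when the whole subdivided edge between them lies in $\mathcal H$. The graph $\mathcal H_0$ is a connected subgraph of $\mathbb Z^3$, so $n\ge(n_0-1)m$.

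Assign each vertex of $\mathcal H$ to a vertex of $\mathcal H_0$ that is nearest in $\mathcal H$. Weight each vertex of $\mathcal H_0$ by the number of vertices assigned to it. Lemma 3, with exponent $2/3$, gives a partition $U_1,U_2,Z$ of $\mathcal H_0$ with $|Z|=O(n_0^{2/3})$.

Remove $Z$ from $\mathcal H$, together with the first and last interior vertices of every subdivided edge incident to $Z$. Each remaining component either is a path inside one subdivided edge, or consists of vertices assigned to a single $U_i$. Components of the second kind have at most $2n/3$ vertices. At most one path is longer than $2n/3$, and one further vertex splits it.

The separator has size $O(n_0^{2/3})$. This is $O(1)$ if $n_0=1$. If $n_0\ge2$, then $n_0\le4\kappa^2r^3$ gives
$$n_0^{2/3}=(n_0^{1+\nu})^\alpha\le(n_0m)^\alpha\le(2n)^\alpha,$$
which proves the claim.

*Choice of scale.* We have $mr^3\le8\kappa^2r^{2/\alpha}$. Let $h\ge1$ be the largest integer with $8\kappa_h^22^{2h/\alpha}\le T$. If there is none, then $T=O(1)$ and (2) suffices. Otherwise $T\ge mr^3$, $h\le\log_2T$ and $r^2\ge T^\alpha/\mathrm{poly}(h)$. Proposition 1 gives
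$$\mathcal R_T(\Gamma^{(m)},2)\ge\frac{\sqrt{rT/m}}{\mathrm{poly}(h)}\ge\frac{r^2}{\mathrm{poly}(h)}\ge\frac{T^\alpha}{\mathrm{poly}(h)}.\qquad∎$$

### D.3 Proof for Corollary 2

For the upper bounds, restrict every agent to $\{0,1/T,\dots,1\}$, so that $q=T+1$. Rounding the comparator to this grid raises its total loss by at most $N+2|\mathcal E|\le(1+\Delta)N$.

For the lower bounds, replace each binary loss term by its multilinear extension. The extension has degree at most two, takes values in $[0,1]$, and is $1$-Lipschitz in each argument.

Given an algorithm for continuous actions, let each agent independently play $1$ with probability $x^v_t$ and $0$ otherwise. This binary algorithm obeys (1) and has the same expected loss. A multilinear function attains its minimum over $[0,1]^{\mathcal V}$ at a binary point, so the two comparators also have the same loss. The binary lower bounds therefore apply. ∎
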